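# The Complexity of Computing the Optimal Exponent of Error Probability for Rates above the Rate Distortion Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In lossy coding of a discrete memoryless source, the optimal exponent below the rate distortion function is the value of a convex program. We prove that its counterpart above the rate distortion function, Marton's error exponent, is NP-hard to approximate. This holds for a uniform source on an alphabet $\mathcal X$, distortion values in $\{0,1,2\}$, distortion level one, and a rate of one bit. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish an exponent at most $\varepsilon$ from an exponent between $(1-\varepsilon)\log|\mathcal X|$ and $\log|\mathcal X|$. The inverse function of the exponent can be computed to accuracy $\delta$ in time $1/\delta$ times a polynomial in the input length and $\log(1/\delta)$. Under the strong exponential time hypothesis, this power of $1/\delta$ is optimal. With distortion values in $\{0,1,2\}$, the largest possible number of discontinuities of the exponent is $2^{\Theta(M)}$, where $M$ is the total size of the two alphabets. With values in $\{0,1\}$, the exponent is continuous at positive rates throughout its finite range, and it can be approximated in polynomial time away from the ends of that range.

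## I. Introduction

The capacity of a discrete memoryless channel and the rate distortion function $R(\Delta|P)$ of a discrete memoryless source can be computed by the algorithms of Arimoto [1] and Blahut [2]. Similar algorithms are known for several exponent functions [3]. For $R<R(\Delta|P)$, the optimal exponent of the correct decoding probability was found by Csiszár and Körner [4], and Jitsumatsu and Oohama [5] gave a convergent algorithm for it. They pointed out that a minimax structure prevents a direct application of their method to the error exponent for $R>R(\Delta|P)$.

The optimal error exponent was determined by Marton [6]. Ahlswede [7] showed that it can be discontinuous in $R$, because $R(\Delta|\cdot)$ can have a local maximum that is not global. Arimoto's algorithm [3] is based on Blahut's exponent [8], which is the convex envelope of Marton's. Jitsumatsu [9], who traces the problem of computing Marton's exponent back to [3], reduced the computation of its inverse function to a grid search over two multipliers. He left the error of this search as an open question [10]. Ye et al. [11] reduced the search to one multiplier and proved convergence for each fixed value of it. To our knowledge, it has remained unknown whether this last search can be avoided.

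In this paper we show that it cannot be avoided in the worst case, under standard complexity assumptions.

- Marton's exponent is NP-hard to approximate, even for a uniform source with distortion values $0,1,2$ (Theorem 2).
- A grid of $O(\delta^{-1}\log|\mathcal Y|)$ points, where $\mathcal Y$ is the reproduction alphabet, gives the inverse function to accuracy $\delta$. Under the strong exponential time hypothesis, no algorithm that is polynomial in the input length has a smaller power of $1/\delta$ (Theorem 3).
- With distortion values $0,1$, the exponent has no jump inside its finite range and can be approximated efficiently away from the ends of that range (Theorem 4). With values $0,1,2$, it can have exponentially many jumps (Theorem 5).

Optimization over a single nonconvex parameter is known to be NP-hard in other settings. Pardalos and Vavasis [12] and Matsui [13] proved this for quadratic programs, and [14], [15] treat linear programs with a parameter in the constraint matrix. Like Matsui, we store a Boolean assignment in the digits of one number. Two further ingredients are needed here. The first is an exact embedding of parametric linear systems into distortion matrices with entries $0,1,2$. The second is a system with small coefficients that tests $n$ Boolean variables at precision $2^{-n-o(n)}$.

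The lower bounds concern growing alphabets, and the hard instances are sensitive to exponentially small changes of the rate. Theorem 3 shows that such sensitivity is necessary. The results therefore do not conflict with the good numerical performance reported in [10], [11].

## II. Source Coding at Rates above the Rate Distortion Function

Let $\mathcal X$ and $\mathcal Y$ be finite alphabets and let $d(x,y)\ge0$ be a distortion measure. Throughout, every $x$ has some $y$ with $d(x,y)=0$, the distortion level $\Delta$ is positive, and the source distribution $P$ has $P_{\min}:=\min_xP(x)>0$. Logarithms are natural. For a distribution $Q\in\mathcal P(\mathcal X)$, put

$$R(\Delta|Q):=\min_{q_{Y|X}:\ \mathrm E[d(X,Y)]\le\Delta}I(Q,q_{Y|X}),\qquad R_{\max}(\Delta):=\max_QR(\Delta|Q).$$

Marton's exponent and its inverse function are

$$E_{\rm M}(R|\Delta,P):=\min_{Q:\ R(\Delta|Q)\ge R}D(Q\|P),\qquad R_{\rm M}(E|\Delta,P):=\max_{Q:\ D(Q\|P)\le E}R(\Delta|Q).$$

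We omit $\Delta$ and $P$ when they are clear. The exponent is at most $\log(1/P_{\min})$ for $R\le R_{\max}$ and is infinite for $R>R_{\max}$. Since $R(\Delta|\cdot)$ is continuous [4], $E_{\rm M}$ is left-continuous. It has the following operational meaning.

**Theorem 1 (Marton [6]).** *Let $P_{\rm e}^{(k)}$ be the least probability that the average distortion exceeds $\Delta$, over codes of length $k$ and rate at most $R>0$. Every limit point of $-\frac1k\log P_{\rm e}^{(k)}$ lies between $E_{\rm M}(R)$ and $E_{\rm M}(R+0)$.*

For $\nu\ge0$ and $S\in\mathcal P(\mathcal X)$, define

$$W_\nu(x,y):=e^{-\nu(d(x,y)-\Delta)},\qquad V(S,\nu):=\max_y\sum_xS(x)W_\nu(x,y).$$

The standard parametric expression [4, Corollary 8.5] is

$$R(\Delta|Q)=\max_{\nu\ge0}\ \min_{q\in\mathcal P(\mathcal Y)}\Big\{-\sum_xQ(x)\log\sum_yq(y)W_\nu(x,y)\Big\}.\tag{1}$$

We mainly use a normalized version of Berger's dual expression [16, Theorem 2.5.3].

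**Lemma 1.** *For every $Q$,*

$$R(\Delta|Q)=\max_{S\in\mathcal P(\mathcal X),\ \nu\ge0}\{-\log V(S,\nu)-D(Q\|S)\}.\tag{2}$$

*Every maximizer has $\nu\le\Delta^{-1}\log|\mathcal Y|$.*

*Proof:* Fix $\nu$ and write $Z_x=\sum_yq(y)W_\nu(x,y)$. For all $q$ and $S$, the log-sum inequality gives

$$-\sum_xQ(x)\log Z_x+D(Q\|S)\ge-\log\sum_xS(x)Z_x\ge-\log V(S,\nu).$$

A minimizer $q$ in (1) satisfies $\sum_xQ(x)W_\nu(x,y)/Z_x\le1$ for all $y$. For this $q$, the choice $S(x)\propto Q(x)/Z_x$ makes both inequalities equalities. The last claim follows from $V(S,\nu)\ge e^{\nu\Delta}/|\mathcal Y|$ and $R(\Delta|Q)\ge0$. ∎

In the notation of [5], $-\log V(S,\nu)=\Omega^{(\nu,1)}(S)-\nu\Delta$, and its maximum over $\nu$ is the cutoff rate $R^{(1)}_{\rm cut}(\Delta|S)$. This maximization is concave for fixed $S$. The difficulty arises when $S$ and $\nu$ vary together.

## III. A Distortion Measure with Three Values

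This section converts a linear system with one parameter into a distortion measure. The distortion level is $\Delta=1$.

Take points $v_1,\dots,v_I\in\mathbb Z^m$, with repetitions allowed, and forms

$$F_j(u,t)=\alpha_j(u)+t\,\beta_j(u),\qquad j=1,\dots,J,$$

where $\alpha_j$ and $\beta_j$ are affine functions of $u\in\mathbb R^m$ with integer coefficients. Define

$$\Psi(u,t):=t^2+\max_jF_j(u,t).$$

Choose an integer

$$L\ge100\max_{i,j}\{1,|\alpha_j(v_i)|,|\beta_j(v_i)|\},\tag{3}$$

and let $N=32L^2$, $\mathcal X=\{1,\dots,I\}\times\mathbb Z_N$ and $\mathcal Y=\{1,\dots,J\}\times\mathbb Z_N$. For a pair $(i,j)$, write $\alpha=\alpha_j(v_i)$ and $\beta=\beta_j(v_i)$. The integers

$$N_0=L^2+\alpha-L\beta,\qquad N_1=6L^2-2\alpha+6L\beta,\qquad N_2=25L^2+\alpha-5L\beta$$

are positive and have sum $N$. Let $f_{ij}:\mathbb Z_N\to\{0,1,2\}$ take each value $c$ exactly $N_c$ times, and set

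$$d\big((i,x'),(j,y')\big):=f_{ij}(x'-y').$$

For $S\in\mathcal P(\mathcal X)$, let $S_i$ be the mass of the block $\{i\}\times\mathbb Z_N$, and let $u(S):=\sum_iS_iv_i$. For $\nu>0$, put

$$z:=e^{-\nu},\qquad t:=L\,\frac{5z-1}{1-z},\qquad w(t):=(t+L)(t+5L)=\frac{16L^2z}{(1-z)^2}.$$

The map $\nu\mapsto t$ is a decreasing bijection from $(0,\infty)$ onto $(-L,\infty)$.

**Lemma 2.** *Let $\nu>0$. All rows and columns of the block $(i,j)$ of $W_\nu$ have the same average $A_{ij}$, given by*

$$2A_{ij}=1+\frac{(5z-1)^2+\frac\beta L(5z-1)(1-z)+\frac\alpha{L^2}(1-z)^2}{16z}=1+\frac{t^2+F_j(v_i,t)}{w(t)}.\tag{4}$$

*Consequently,*

$$2V(S,\nu)\ge\max_j\sum_i2S_iA_{ij}=1+\frac{\Psi(u(S),t)}{w(t)},\tag{5}$$

*with equality if $S$ is uniform within each block.*

*Proof:* The block is circulant, so $A_{ij}=(N_0+N_1z+N_2z^2)/(Nz)$. Expanding gives

$$N_0+N_1z+N_2z^2=16L^2z+L^2(5z-1)^2+L\beta(5z-1)(1-z)+\alpha(1-z)^2,$$

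which proves (4). The average of $\sum_xS(x)W_\nu(x,y)$ over $y\in\{j\}\times\mathbb Z_N$ is $\sum_iS_iA_{ij}$. If $S$ is uniform within each block, all the averaged terms are equal. Since $F_j$ is affine in $u$, (5) follows. ∎

Thus the sign of $\Psi$ determines whether some distribution on $\mathcal X$ needs more than one bit per letter.

## IV. Hardness of Approximating the Exponent

Let $\phi$ be a formula in conjunctive normal form with $n\ge2$ variables. Put

$$\ell=\lceil\log_2n\rceil,\quad K=2^\ell,\quad B=4K,\quad g=\lceil n/\ell\rceil,\quad\kappa=1+\ell+g(\ell+5).$$

Then $\kappa=n+O(n/\log n)$. After adding unused variables, split the variables into $g$ groups of size $\ell$. An assignment to one group is a *digit* in $\{0,\dots,K-1\}$. For a clause $C$, let $\mathcal A_i(C)$ be the set of digits of group $i$ that make some literal of $C$ true.

In the following system, $i,j$ range over groups and $a,b$ range over digits. The unknowns are nonnegative numbers $p_i(a)$, $\pi_{ij}(a,b)$ for $i\ne j$, and $h_{ij}(a)$ for $1\le j<g$. We use the abbreviations

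$$\pi_{ii}(a,b):=p_i(a)\mathbf 1\{a=b\},\qquad h_{i0}(a):=t\,p_i(a),\qquad h_{ig}(a):=0.$$

The constraints are

$$\sum_b\pi_{ij}(a,b)=p_i(a),\qquad\sum_a\pi_{ij}(a,b)=p_j(b),\tag{6}$$

$$B\,h_{i,j-1}(a)=h_{ij}(a)+\sum_bb\,\pi_{ij}(a,b),\tag{7}$$

$$\sum_i\sum_{a\in\mathcal A_i(C)}p_i(a)\ge1\quad\text{for every clause }C.\tag{8}$$

The variables $\pi_{ij}$ linearize products, as in [13], [17]. Constraint (7) forces $p_i$ to be concentrated on the $i$th digit of $t$ in base $B$.

**Lemma 3.**

*a) If $\phi$ is satisfiable, then (6)–(8) has a solution in which $t$ and all unknowns lie in $[0,1]$.*

*b) If $\phi$ is unsatisfiable, then for every real $t$ and all nonnegative values of the unknowns, some constraint is violated by more than $2^{-\kappa}$.*

The proof is in Appendix A.

We add nonnegative unknowns $s,o_1,\dots,o_\kappa$ and the constraints

$$s=t,\qquad 2o_l=o_{l-1}\quad(1\le l\le\kappa),\qquad\text{where }o_0:=1.\tag{9}$$

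Collect all unknowns in a vector $u\in\mathbb R^m$. Write (6)–(9) as a list of inequalities $C_j(u,t)\le0$, using two inequalities for each equation. The largest violation is $\eta:=\max_jC_j(u,t)\ge0$.

Fix an integer $r\ge25$ and put $T=r(m+1)$. We apply Section III with $I=T$ and

$$v_i=\begin{cases}T\mathbf e_i,&i\le m,\\0,&m<i\le T,\end{cases}\qquad F_j=-ts-o_\kappa+(T+2)C_j,$$

where $\mathbf e_i$ is the $i$th unit vector. Let $L$ be the least multiple of $3r$ that satisfies (3) and exceeds a fixed constant $L_0$. The numbers $m$ and $J$ and all coefficients are bounded by a polynomial in the length of $\phi$. Hence the whole distortion matrix can be written down in polynomial time.

**Proposition 1.** *Let $\delta_\phi:=2^{-\kappa}/(6L^2)$.*

*a) If $\phi$ is satisfiable, there is a $Q$ with $R(1|Q)\ge\log2+\delta_\phi$ and $\max_xQ(x)\le1/((T-m)N)$.*

*b) If $\phi$ is unsatisfiable, then $\Psi(u(S),t)>0$ for all $S$ and $t$, and $R_{\max}(1)<\log2$.*

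*Proof:* For these forms,

$$\Psi(u,t)=t(t-s)-o_\kappa+(T+2)\eta.$$

If $\phi$ is satisfiable, Lemma 3 a) gives $u\in[0,1]^m$ and $t\in[0,1]$ with $\Psi(u,t)=-2^{-\kappa}$. Let $Q$ give mass $u_i/T$ to block $i\le m$, divide the rest equally among the other blocks, and be uniform within each block. Then $u(Q)=u$, and every block has mass at most $1/(T-m)$. Taking $S=Q$ in (2) and (5), and using $w(t)\le6L^2$, we get

$$R(1|Q)\ge\log2-\log\big(1-2^{-\kappa}/w(t)\big)\ge\log2+\delta_\phi.$$

Now let $\phi$ be unsatisfiable and let $u=u(S)$. Then

$$\Psi(u,t)\overset{\rm(a)}{\ge}-T\eta-(2^{-\kappa}+\eta)+(T+2)\eta=\eta-2^{-\kappa}\overset{\rm(b)}{>}0.$$

In (a) we used $t(t-s)=(t-s)^2+s(t-s)$ with $0\le s\le T$, and we iterated $o_l\le(o_{l-1}+\eta)/2$. Step (b) is Lemma 3 b). By (5) and $V(S,0)=1$, we have $V>1/2$ everywhere, and Lemma 1 gives $R_{\max}(1)<\log2$. ∎

Proposition 1 shows that it is NP-hard to decide whether the exponent is finite. Our main theorem places the difficulty strictly inside the finite range.

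**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. There are a constant $c>0$ and a polynomial-time map from formulas $\phi$ to distortion matrices with entries in $\{0,1,2\}$ with the following properties. For the uniform source $P$ and $\Delta=1$, we always have $R_{\max}\ge\log2+c$, and*

*a) if $\phi$ is satisfiable, then $E_{\rm M}(\log2+0)\le\varepsilon$;*

*b) if $\phi$ is unsatisfiable, then $E_{\rm M}(\log2)\ge(1-\varepsilon)\log|\mathcal X|$.*

*Proof:* Use the construction above with $r=\lceil160/\varepsilon\rceil$ and $L_0=(36r)^{1/\varepsilon}$. Add $18r$ new source letters $x''\in\mathbb Z_{18r}$, and let $\mathcal X$ now denote the enlarged alphabet. Since $18r$ divides $N$, we can set

$$d(x'',(j,y')):=f(x''-y'\bmod18r),$$

where $f$ takes the values $0,1,2$ exactly $r$, $r-1$ and $16r+1$ times. In each new block of $W_\nu$, all rows and columns have the average $A_0$ given by

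$$2A_0=1+\frac{(4z-1)^2}{9z}-\frac{1-z}{9r}.\tag{10}$$

Take $Q=S$ uniform on the new letters and $z=1/4$ in (2). This gives $R_{\max}\ge\log2+1/(12r)$.

If $\phi$ is satisfiable, the distribution in Proposition 1 a) still has $R(1|Q)>\log2$. Since $|\mathcal X|\le(T+1)N$,

$$D(Q\|P)\le\log\frac{T+1}{T-m}\le\frac1{r-1}\le\varepsilon.$$

Now let $\phi$ be unsatisfiable, and suppose $R(1|Q)\ge\log2$. By Lemma 1 there are $S$ and $\nu>0$ with

$$2V(S,\nu)\le e^{-D(Q\|S)}\le1.\tag{11}$$

Let $\sigma$ be the mass of $S$ on the old letters, and let $\bar S$ be its conditional distribution there (arbitrary if $\sigma=0$). Averaging over each block of $\mathcal Y$ gives

$$2V(S,\nu)\ge(1-\sigma)\,2A_0+\sigma\max_j\sum_i2\bar S_iA_{ij}.\tag{12}$$

The maximum in (12) exceeds $1$ by Proposition 1 b). Hence (11) forces $2A_0\le1$. By (10), $(4z-1)^2\le1/(4r)\le1/100$, so $5z-1\ge1/8$ and $16z\le4.4$. From (3) and (4),

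$$2A_{ij}\ge1+\frac{\frac18\left(\frac18-\frac1{100}\right)-10^{-4}}{4.4}>1+\frac1{400}\quad\text{for all }i,j.$$

Also $2A_0\ge1-1/(9r)$. Thus (11) and (12) give

$$1-\frac1{9r}+\frac\sigma{400}\le e^{-D(Q\|S)},$$

so that $\sigma\le45/r$ and $D(Q\|S)\le1/(8r)$.

Apply the inequality $\mathrm E_Q[\chi]\le D(Q\|S)+\log\mathrm E_S[e^\chi]$ to the indicator $\chi$ of the old letters. Their mass under $Q$ is then at most $1/(8r)+(e-1)45/r\le80/r$. Therefore

$$H(Q)\le\log2+\log(18r)+\frac{80}r\log|\mathcal X|\le\varepsilon\log|\mathcal X|,$$

where the last step uses $|\mathcal X|\ge L_0^2$. Since $D(Q\|P)=\log|\mathcal X|-H(Q)$, part b) follows. ∎

On these instances the exponent lies in $[0,\log|\mathcal X|]$, so the answer $\frac12\log|\mathcal X|$ always has error at most $\frac12\log|\mathcal X|$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves error $(\frac12-\varepsilon)\log|\mathcal X|$, or any constant approximation factor. By Theorem 1, the same gap holds for the operational exponent, whether or not $E_{\rm M}$ is continuous at $\log2$.

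## V. Computation of the Inverse Function

We now allow a tolerance $\delta\in(0,1)$ in the rate. All input data are rational, and $\mathsf{len}$ denotes their length in bits. For $\mu>0$, define

$$\jmath_q(x):=-\log\sum_yq(y)e^{-\nu d(x,y)},\qquad\Gamma_\nu(q,\mu):=\mu E+\mu\log\sum_xP(x)e^{\jmath_q(x)/\mu}.$$

Substitute (1) into the definition of $R_{\rm M}$, exchange the optimizations over $Q$ and $q$ by the minimax theorem, and dualize the divergence constraint. The result is Jitsumatsu's expression [9], [10]:

$$R_{\rm M}(E)=\max_{\nu\ge0}\{\rho(\nu)-\nu\Delta\},\qquad\rho(\nu):=\inf_{q,\ \mu>0}\Gamma_\nu(q,\mu).\tag{13}$$

The following procedure is a line search of the kind used in [11], with an explicit grid.

**Grid search algorithm**

1. Put $\nu_l=l\delta/(2\Delta)$ for $l=0,1,\dots,\lceil2\delta^{-1}\log|\mathcal Y|\rceil$.
2. Compute numbers $\hat\rho_l$ with $|\hat\rho_l-\rho(\nu_l)|\le\delta/2$.
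3. Output $\max_l\{\hat\rho_l-\nu_l\Delta\}$.

**Lemma 4.** *Each $\hat\rho_l$ can be computed in time $\mathrm{poly}(\mathsf{len},\log(1/\delta))$.*

The proof is in Appendix B.

The strong exponential time hypothesis (SETH) [18] asserts that for every $\gamma>0$ there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\gamma)n})$.

**Theorem 3.**

*a) The algorithm computes $R_{\rm M}(E|\Delta,P)$ to within $\delta$ in time $\delta^{-1}\mathrm{poly}(\mathsf{len},\log(1/\delta))$. For $R\le R_{\max}$, a time bound of the same form suffices to find $\hat E$ with*

$$E_{\rm M}(R-\delta)\le\hat E\le E_{\rm M}(R+\delta)+\delta.\tag{14}$$

*b) Restrict the input to uniform $P$, distortion values in $\{0,1,2\}$, and $\Delta=E=1$. Unless $\mathrm P=\mathrm{NP}$, $R_{\rm M}$ cannot be computed to within $\delta$ in time $\mathrm{poly}(\mathsf{len},\log(1/\delta))$. Under SETH, it cannot be computed in time $\delta^{-1+\gamma}\mathrm{poly}(\mathsf{len},\log(1/\delta))$ for any fixed $\gamma\in(0,1)$. Both lower bounds also hold for $R_{\max}$ and for the inverse function of Blahut's exponent.*

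*Proof:* The function $\rho$ is nondecreasing and takes values in $[0,\log|\mathcal Y|]$. A maximizer in (13) is therefore at most $\Delta^{-1}\log|\mathcal Y|$. Rounding it up to the grid does not decrease $\rho$, and it increases $\nu\Delta$ by at most $\delta/2$. With Lemma 4, this proves the first claim.

For (14), bisect the interval $[0,E_0]$, where $E_0=\lceil\log_2(1/P_{\min})\rceil$. If the estimate of $R_{\rm M}(E)$ is at least $R$, then $E_{\rm M}(R-\delta)\le E$, and $E$ becomes the upper endpoint. Otherwise $E<E_{\rm M}(R+\delta)$, and $E$ becomes the lower endpoint. Output the upper endpoint once the interval has length at most $\delta$.

For b), use Proposition 1 with $r=25$ and $L_0=1$. If $\phi$ is satisfiable, the distribution found there has $D(Q\|P)\le\log(T/(T-m))<1$, so $R_{\rm M}(1)\ge\log2+\delta_\phi$. If $\phi$ is unsatisfiable, then $R_{\max}<\log2$. Computing any quantity between $R_{\rm M}(1)$ and $R_{\max}$ to within $\delta=\delta_\phi/4$ therefore decides $\phi$. The inverse of Blahut's exponent at $E=1$ is such a quantity [10, Theorem 2].

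The number $\log(1/\delta)$ is polynomial in the length of $\phi$, which gives the first lower bound. For any fixed clause width there are $\mathrm{poly}(n)$ distinct clauses, so $\mathsf{len}=\mathrm{poly}(n)$ and $1/\delta=24L^22^\kappa=2^{n+o(n)}$. The second running time would then decide satisfiability in time $2^{(1-\gamma)n+o(n)}$ for every width, contrary to SETH. ∎

## VI. Discontinuities of the Exponent

Inequality (14) approximates $E_{\rm M}(R)$ wherever the exponent does not rise abruptly. Ahlswede [7] showed that, for the Hamming distortion measure, $R(\Delta|\cdot)$ has none of the local maxima that cause jumps. The next theorem gives an explicit modulus of continuity for every measure with values in $\{0,1\}$.

**Theorem 4.** *Let $d$ take values in $\{0,1\}$. For $0<R<R'<R_{\max}$,*

$$E_{\rm M}(R')-E_{\rm M}(R)\le\frac{|\mathcal Y|\sqrt{8(R'-R)}}{R_{\max}-R'}\log\frac1{P_{\min}}.\tag{15}$$

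*In particular, $E_{\rm M}$ is continuous on $(0,R_{\max}]$. For $\varepsilon\le R\le R_{\max}-\varepsilon$, it can be computed to within $\varepsilon$ in time $\mathrm{poly}(\mathsf{len},1/\varepsilon)$.*

The proof is in Appendix C. Thus, unless $\mathrm P=\mathrm{NP}$, the third distortion value in Theorem 2 is necessary. That value also changes the shape of the exponent, and this statement needs no complexity assumption.

**Theorem 5.** *Let $M=|\mathcal X|+|\mathcal Y|$.*

*a) For every $d$, $P$ and $\Delta$, the exponent has at most $2^{O(M\log M)}$ discontinuities in $(0,R_{\max})$. If $d$ takes values in $\{0,1,2\}$, it has at most $2^{O(M)}$.*

*b) For every $k\ge1$ there are a measure $d$ with values in $\{0,1,2\}$ and $M=O(k)$, a source $P$, and a level $\Delta$, such that the exponent has at least $2^k$ jumps of height at least one in $(0,R_{\max})$.*

The proof is in Appendix D. In part b), the source is not uniform and $\Delta$ is slightly below one.

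## VII. Conclusion

The two optimal exponents of lossy source coding differ sharply in computational terms. The correct decoding exponent is convex and has the iterative algorithm of [5]. The error exponent is NP-hard to approximate and can have exponentially many jumps, already with distortion values $0,1,2$. If a tolerance $\delta$ in the rate is accepted, a search over one multiplier suffices. Under SETH, its power of $1/\delta$ is optimal for the inverse function. We have not determined the complexity of computing the exponent to exponentially high precision for distortion values $0,1$.

## Appendix

### A. Proof of Lemma 3

For a), let $a_1,\dots,a_g$ be the digits of a satisfying assignment. Take

$$p_i(a)=\mathbf 1\{a=a_i\},\qquad\pi_{ij}(a,b)=p_i(a)p_j(b),$$

$$t=\sum_lB^{-l}a_l,\qquad h_{ij}(a)=p_i(a)\sum_{l>j}B^{j-l}a_l.$$

These numbers lie in $[0,1]$ and satisfy (6)–(8).

For b), suppose that every constraint is violated by at most $\eta$. We use the bounds $\sum_{j\ge1}B^{-j}\le1/7$ and $(K-1)\sum_{j\ge1}B^{-j}\le1/4$. Multiplying (7) by $B^{-j}$ and summing over $j$ gives

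$$\Big|t\,p_i(a)-\sum_{j=1}^gB^{-j}\sum_bb\,\pi_{ij}(a,b)\Big|\le\frac\eta7.\tag{16}$$

Define digits $c_1,\dots,c_g$ successively, taking $c_i$ to be a digit nearest to

$$\tau_i:=B^i\Big(t-\sum_{j<i}B^{-j}c_j\Big).$$

Then $|\tau_i-a|\ge|a-c_i|/2$ for every digit $a$. Hence

$$|\tau_i-a|-\tfrac14\ge\tfrac14|a-c_i|\qquad\text{for }a\ne c_i.\tag{17}$$

Substitute $t=\sum_{j<i}B^{-j}c_j+B^{-i}\tau_i$ in (16). The term $j=i$ of the sum is $B^{-i}a\,p_i(a)$. For the other terms, the first constraint in (6) gives

$$\Big|\sum_bb\,\pi_{ij}(a,b)-c_jp_i(a)\Big|\le\sum_b|b-c_j|\,\pi_{ij}(a,b)+(K-1)\eta\qquad(j<i),$$

$$0\le\sum_bb\,\pi_{ij}(a,b)\le(K-1)(p_i(a)+\eta)\qquad(j>i).$$

It follows that

$$B^{-i}\big(|\tau_i-a|-\tfrac14\big)p_i(a)\le\sum_{j<i}B^{-j}\sum_b|b-c_j|\,\pi_{ij}(a,b)+\frac\eta2.\tag{18}$$

Put $\epsilon_i:=B^{-i}\sum_a|a-c_i|\,p_i(a)$. Sum (18) over $a\ne c_i$, and use (17) and the second constraint in (6). This gives

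$$\frac{\epsilon_i}4\le\sum_{j<i}B^{-j}\sum_b|b-c_j|\,(p_j(b)+\eta)+\frac{K\eta}2\le\sum_{j<i}\epsilon_j+K\eta.$$

Thus $K\eta+\sum_{j\le i}\epsilon_j$ grows by a factor of at most $5$ at each step, independently of $K$. Consequently,

$$\sum_i\sum_{a\ne c_i}p_i(a)\le B^g\sum_i\epsilon_i\le K(5B)^g\eta.$$

Since $\phi$ is unsatisfiable, the assignment $(c_1,\dots,c_g)$ falsifies some clause $C$. Then $c_i\notin\mathcal A_i(C)$ for all $i$, and (8) gives $1-\eta\le K(5B)^g\eta$. Therefore

$$\eta\ge\frac1{2K(20K)^g}>\frac1{2K(32K)^g}=2^{-\kappa}.\qquad∎$$

### B. Proof of Lemma 4

The function $\mu\log\sum_xP(x)e^{\jmath(x)/\mu}$ is the perspective of a convex function of the vector $\jmath$, and it is nondecreasing in each $\jmath(x)$. Each $\jmath_q(x)$ is convex in $q$. Hence $\Gamma_\nu$ is jointly convex.

Put $\xi=\delta/16$ and $\Lambda=|\mathcal Y|/\xi$. Replacing $q(y)$ by $(1-\xi)q(y)+\xi/|\mathcal Y|$ raises $\Gamma_\nu$ by at most $2\xi$. After this replacement, $0\le\jmath_q(x)\le\Lambda$.

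The second term of $\Gamma_\nu$ is nonincreasing in $\mu$. By Hoeffding's lemma, it is within $\Lambda^2/(8\mu)$ of its limit as $\mu\to\infty$. Restricting $\mu$ to $[\xi/(1+E),\Lambda^2/\xi]$ therefore costs at most $\xi$. So the minimum of $\Gamma_\nu$ over the polytope

$$\{q\in\mathcal P(\mathcal Y):q(y)\ge1/\Lambda\text{ for all }y\}\times[\xi/(1+E),\Lambda^2/\xi]$$

is within $3\xi$ of $\rho(\nu)$.

On this polytope, $|\partial\Gamma_\nu/\partial q(y)|\le\Lambda$ and $|\partial\Gamma_\nu/\partial\mu|\le E+\log(1/P_{\min})$. After the largest exponential is factored out, $\Gamma_\nu$ can be evaluated in time polynomial in the input length and the number of bits required.

A linear function can be optimized to within $\xi$ in polynomial time over a convex body given by a weak membership oracle and explicit inner and outer balls [19, Section 4.3]. Applied to a truncated epigraph of $\Gamma_\nu$, this finds the minimum to within $\xi$ in time $\mathrm{poly}(\mathsf{len},\log(1/\delta))$. ∎

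### C. Proof of Theorem 4

We may assume $R_{\max}>0$, so $\Delta<1$. Define

$$\omega(S):=\max_yS(\{x:d(x,y)=0\}).$$

This function is convex and at least $1/|\mathcal Y|$, and $V(S,\nu)=e^{\nu\Delta}\big(\omega(S)+(1-\omega(S))e^{-\nu}\big)$. Maximizing over $\nu$ in (2) gives

$$R(\Delta|Q)=\max_S\{\psi(\omega(S))-D(Q\|S)\},\tag{19}$$

where $\psi(\omega)=0$ for $\omega\ge1-\Delta$, and otherwise

$$\psi(\omega)=(1-\Delta)\log\frac{1-\Delta}\omega+\Delta\log\frac\Delta{1-\omega}.$$

On $[1/|\mathcal Y|,1-\Delta]$ we have $-|\mathcal Y|\le\psi'\le0$ and $\psi''\ge1$. Let $S^*$ minimize $\omega$, so that $R_{\max}=\psi(\omega(S^*))$.

Let $Q$ attain $E_{\rm M}(R)$. If $R(\Delta|Q)\ge R'$, then (15) is immediate. Otherwise let $S$ attain (19). Since $R>0$, we have $\omega(S)<1-\Delta$. Put

$$\theta:=\omega(S)-\omega(S^*),\qquad G:=R_{\max}-R'.$$

Then $G\le|\mathcal Y|\theta+D(Q\|S)$, so $\theta\ge G/(2|\mathcal Y|)$ or $D(Q\|S)\ge G/2$. For $\tau\in[0,1]$, let $Q_\tau=(1-\tau)Q+\tau S^*$. Then

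$$\begin{aligned}R(\Delta|Q_\tau)&\overset{\rm(a)}{\ge}\psi(\omega(S)-\tau\theta)-(1-\tau)D(Q\|S)\\&\overset{\rm(b)}{\ge}R+\tfrac12\tau^2\theta^2+\tau D(Q\|S)\overset{\rm(c)}{\ge}R+\frac{\tau^2G^2}{8|\mathcal Y|^2}.\end{aligned}$$

For (a), use $(1-\tau)S+\tau S^*$ in (19), together with the convexity of $\omega$ and of the divergence. Step (b) uses $\psi'\le0$ and $\psi''\ge1$. Step (c) uses the two alternatives above and $G\le\log|\mathcal Y|$.

Choose $\tau=|\mathcal Y|\sqrt{8(R'-R)}/G$. If $\tau>1$, then (15) follows from $E_{\rm M}(R')\le\log(1/P_{\min})$. Otherwise $Q_\tau$ is feasible at rate $R'$, and

$$D(Q_\tau\|P)\le E_{\rm M}(R)+\tau\log(1/P_{\min}).$$

This proves (15). Continuity at $R_{\max}$ is left-continuity. Finally, for $\varepsilon\le R\le R_{\max}-\varepsilon$ and $\delta\le\varepsilon/2$, (14) and (15) give

$$|\hat E-E_{\rm M}(R)|\le\delta+8\varepsilon^{-1}|\mathcal Y|\sqrt\delta\,\log(1/P_{\min}).$$

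An inverse polynomial value of $\delta$ makes this at most $\varepsilon$. ∎

### D. Proof of Theorem 5

*Part a).* Let $R\in(0,R_{\max})$ be a discontinuity, so that $E_{\rm M}(R+0)>E_{\rm M}(R)$. Let $Q$ attain $E_{\rm M}(R)$. Every $Q'$ near $Q$ has $D(Q'\|P)<E_{\rm M}(R+0)$, and hence $R(\Delta|Q')\le R$.

Let $(S,\nu)$ attain (2) for $Q$. Then $\nu>0$. Also $S=Q$, since otherwise moving $Q$ towards $S$ would raise (2) above $R$. Since $R(\Delta|S')\ge-\log V(S',\nu')$, the pair $(S,\nu)$ is a local minimum of $V$, with value $\theta=e^{-R}$. The function $V$ is convex in its first argument, so $\theta=\min_{S'}V(S',\nu)$. Thus $\nu$ determines $R$.

Consider the minors of

$$\begin{pmatrix}W_\nu^{\mathsf T}&\mathbf 1&\mathbf 0\\\mathbf 1^{\mathsf T}&0&1\end{pmatrix}$$

as functions of $\nu$. There are at most $2^{M+3}$ of them. Each is a linear combination of at most $n_0$ real exponentials, where $n_0=M!$ suffices in general. If $d$ takes values in $\{0,1,2\}$, each exponential is $e^{\nu(a\Delta-b)}$ with integers $0\le a,b\le2M$, so $n_0=(2M+1)^2$ suffices.

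By Rolle's theorem and induction, a nonzero combination of $n_0$ real exponentials has fewer than $n_0$ real zeros. So at most $2^{M+3}n_0$ discontinuities come from a value of $\nu$ that is a zero of a minor not identically zero.

For any other $\nu$, consider the linear equations

$$\sum_xS'(x)=1,\qquad\sum_xS'(x)W_{\nu'}(x,y)=\theta'\quad\text{for each }y\text{ attaining }V(S,\nu),$$

in the unknowns $\theta'$ and $S'(x)$, $x\in\operatorname{supp}S$. The ranks of all submatrices of the augmented matrix are constant for $\nu'$ near $\nu$, so the system remains solvable there. Choose a basis containing the nonzero column of $\theta'$. Cramer's rule expresses the basic unknowns continuously in terms of $\nu'$ and the free unknowns. In particular,

$$\theta'=\varrho_0(\nu')+\sum_{x\text{ free}}\varrho_x(\nu')S'(x),$$

where each coefficient is, up to sign, a quotient of two minors.

Solutions near $(S,\theta,\nu)$ are probability distributions with $V(S',\nu')=\theta'$. Local minimality gives $\varrho_x(\nu)=0$ for each free $x$. By the choice of $\nu$, these coefficients vanish identically. Local minimality then gives $\varrho_0'(\nu)=0$.

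So $\theta$ is the absolute value of a critical value of a quotient $f_1/f_2$ of minors. The function $f_1'f_2-f_1f_2'$ is a combination of at most $n_0^2$ exponentials. Each quotient, whether constant or not, therefore has at most $n_0^2$ critical values. The total number of discontinuities is at most $2^{M+3}n_0+4^{M+3}n_0^2$.

*Part b).* We use the approximation of a parabola by iterated tent maps, which also appears in [20], [21]. The unknowns are $s_0,\dots,s_k$, $o_1,\dots,o_k$ and $h_0,\dots,h_{k-1}$. Put $o_0:=1$ and $s_{k+1}:=h_k:=0$. The constraints are

$$2o_l=o_{l-1},\qquad2h_{l-1}=s_l+h_l\qquad(1\le l\le k),$$

$$s_l\le s_{l-1},\qquad s_l\le o_{l-1}-s_{l-1}\qquad(1\le l\le k+1).$$

Write them as inequalities $C_j(u)\le0$, and let $\eta=\max_jC_j(u)\ge0$. Apply Section III to the points $0,4\mathbf e_1,\dots,4\mathbf e_{3k+1}$ and the forms

$$F_j=-2ts_0+s_0-h_0+38\,C_j.$$

All coefficients are bounded by an absolute constant. Hence $L$ can be taken constant, and $M=O(k)$. Here

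$$\Psi(u,t)=(t-s_0)^2+s_0(1-s_0)-h_0+38\eta.$$

Put $\gamma_l=s_{l-1}-s_l$ and $\gamma_l'=2^{1-l}-s_{l-1}-s_l$. Telescoping gives

$$s_0(1-s_0)-\sum_{l=1}^k2^{-l}s_l=\sum_{l=1}^{k+1}\gamma_l\gamma_l'.\tag{20}$$

For $u=u(S)$, the unknowns are nonnegative and have sum at most $4$. Therefore $\sum_l(|\gamma_l|+|\gamma_l'|)\le18$. The definition of $\eta$ gives $\gamma_l,\gamma_l'\ge-2\eta$ and $h_0\le\sum_{l=1}^k2^{-l}s_l+\eta$. The right side of (20) is thus at least $-36\eta$, and

$$\Psi(u,t)\ge(t-s_0)^2+\eta\ge0.$$

If $\Psi=0$, then $\eta=0$, $t=s_0$, and $\gamma_l\gamma_l'=0$ for every $l$. Working backwards from $s_{k+1}=0$, we find that $s_0$ is one of the numbers

$$t_j:=j2^{-k},\qquad j=0,\dots,2^k.$$

Conversely, start with $t=s_0=t_j$ and set $s_l=\min\{s_{l-1},2^{1-l}-s_{l-1}\}$. Then $s_l\in[0,2^{-l}]\cap2^{-k}\mathbb Z$, which is consistent with $s_{k+1}=0$. The equations determine the other unknowns, and all unknowns have sum at most $4$. This gives a zero of $\Psi$ of the form $(u(S),t_j)$.

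Let $\nu_0>\nu_1>\cdots$ correspond to $t_0<t_1<\cdots$. Write $s_0(Q)$ for the $s_0$-coordinate of $u(Q)$. Let $\Phi(Q,S,\nu)$ be the objective in (2) at $\Delta=1$. By Lemma 2, $\Phi\le\log2$. Equality requires $Q=S$, $s_0(Q)=t_j$ and $\nu=\nu_j$ for some $j$, and it is attained for every $j$.

Now take $\Delta=1-\xi$ with $0<\xi\le1/2$. By Lemma 1,

$$R(\Delta|Q)=\max_{S,\ 0\le\nu\le2\log|\mathcal Y|}\{\Phi(Q,S,\nu)+\xi\nu\}.$$

Fix $\zeta>0$ smaller than one third of every gap between the $t_j$ and every gap between the $\nu_j$. The function $\Phi$ is upper semicontinuous on a compact set. Hence, for sufficiently small $\xi$, every triple with $\Phi+\xi\nu\ge\log2$ satisfies $|s_0(Q)-t_j|<\zeta$ and $|\nu-\nu_j|<\zeta$ for some $j$.

It follows that $\{Q:R(\Delta|Q)\ge\log2\}$ is the disjoint union of nonempty compact sets $\mathcal Q_j$, on which $|s_0(Q)-t_j|\le\zeta$. The maximum $R_j$ of $R(\Delta|\cdot)$ on $\mathcal Q_j$ satisfies

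$$\log2+\xi\nu_j\le R_j\le\log2+\xi(\nu_j+\zeta).$$

Therefore $R_{\max}=R_0>R_1>\cdots>R_{2^k}>\log2$.

Finally, let $P(x)$ be proportional to $1$ on the block belonging to $s_0$, and to $e^{-\Lambda}$ elsewhere. Then

$$\big|D(Q\|P)-\Lambda(1-s_0(Q)/4)\big|\le\log|\mathcal X|\quad\text{for all }Q.$$

For sufficiently large $\Lambda$ and all $j'<j$, every divergence on $\mathcal Q_{j'}$ exceeds every divergence on $\mathcal Q_j$ by at least one. At rate $R_j$, some point of $\mathcal Q_j$ is feasible. At any greater rate, only points of the sets $\mathcal Q_{j'}$ with $j'<j$ can be feasible. Hence

$$E_{\rm M}(R_j+0)\ge E_{\rm M}(R_j)+1,\qquad j=1,\dots,2^k.\qquad∎$$

## References

[1] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, pp. 14–20, 1972.

[2] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, pp. 460–473, 1972.

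[3] S. Arimoto, "Computation of random coding exponent functions," *IEEE Trans. Inf. Theory*, vol. 22, pp. 665–671, 1976.

[4] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[5] Y. Jitsumatsu and Y. Oohama, "An iterative algorithm for computing the optimal exponent of correct decoding probability for rates below the rate distortion function," arXiv preprint, Jan. 2016.

[6] K. Marton, "Error exponent for source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, pp. 197–199, 1974.

[7] R. Ahlswede, "Extremal properties of rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 36, pp. 166–171, 1990.

[8] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, pp. 405–417, 1974.

[9] Y. Jitsumatsu, "Computing the optimal error exponential function for fixed-length lossy coding in discrete memoryless sources," arXiv:2304.11558, 2023.

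[10] Y. Jitsumatsu, "Computation of the optimal error exponent function for fixed-length lossy source coding in discrete memoryless sources," arXiv:2312.03784, 2023.

[11] J. Ye, S. Wu, L. Chen, W. Zhang, H. Wu, and H. Wu, "Efficient computation of Marton's error exponent via constraint decoupling," arXiv:2507.19816, 2025.

[12] P. M. Pardalos and S. A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *J. Global Optim.*, vol. 1, pp. 15–22, 1991.

[13] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *J. Global Optim.*, vol. 9, pp. 113–119, 1996.

[14] G. Bresler, C. Guo, and Y. Polyanskiy, "Linear programs with polynomial coefficients and applications to 1D cellular automata," arXiv:2204.06357, 2022.

[15] L. Boveroux, M. Carvalho, A. Lodi, and Q. Louveaux, "On the complexity of linear programs with parametric constraint matrices," arXiv:2610.20422, 2026.

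[16] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[17] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, pp. 411–430, 1990.

[18] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, pp. 367–375, 2001.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, vol. 94, pp. 103–114, 2017.

[21] B. Beach, R. Hildebrand, and J. Huchette, "Compact mixed-integer programming formulations in quadratic optimization," *J. Global Optim.*, vol. 84, 2022.
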